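\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{A.\arabic{assume}}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\Rad}{\mathcal H}
\newcommand{\ind}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hth}{\hat\theta}
\newcommand{\sg}{\mathsf g}

\title{Stratified Random Perturbation: Beyond the Cube-Root Rate\\
with Independent Queries in Black-Box Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every loss query carries its own independent noise, Hessian-aided random
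perturbation (HARP) and its relatives converge at rate $k^{-1/3}$, with a limiting
covariance proportional to the variance of the noisy loss at the optimum. We show
that both can be improved, without further smoothness of the mean loss, if the noisy
loss is Lipschitz in the parameter. The method, stratified random perturbation (SRP),
groups past loss values into strata and subtracts the stratum mean from each new
value. It obeys the limit theorem of HARP with the total variance replaced by the
variance within strata. For finite sums with hidden, independently drawn indices, it
is asymptotically normal at rate $k^{-1/2}$, with half the covariance obtained from
common random numbers. We then give a formula for the attainable error under an
arbitrary noise law, an algorithm that attains it without knowing the law, and a local
minimax lower bound of the same order for all algorithms, with dimension-free
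constants. The optimal exponent can be any number in $(1/4,1/2]$.
\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, zeroth-order queries,
post-stratification, asymptotic normality, local minimax rates

\section{Introduction}

Stochastic approximation (SA) from noisy zeroth-order (ZO) queries goes back to
\cite{KW}, and randomized versions such as SPSA \cite{Spall} and HARP \cite{Zhu}
estimate a gradient from two queries in any dimension. For three times differentiable
losses, their speed is usually described by a dichotomy. The error is of order
$k^{-1/3}$ if the two queries have independent noise (IID), and of order $k^{-1/2}$ if
they share a common random number (CRN). This paper shows that independent queries
often contain more information than the dichotomy suggests, and determines how much.

The problem is to find the minimizer $\theta^*\in\R^d$ of
$L(\theta)=\E\,\ell(\theta,\omega)$. A query at $\theta$ returns
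$\ell(\theta,\omega)$ for a fresh $\omega$, which can be neither observed nor reused.
With $x_k^\pm=\hth_k\pm c_k\Delta_k$, we study the recursion
\begin{equation}\label{eq:SA}
\hth_{k+1}=\hth_k-a_k\hat g_k,\qquad
\hat g_k=\frac{\psi_k(\ell(x_k^+,\omega_k^+))-\psi_k(\ell(x_k^-,\omega_k^-))}{2c_k}\,m_k .
\end{equation}
Here $\Delta_k$ is a random perturbation, $m_k=m_k(\Delta_k)\in\R^d$, and
$\psi_k:\R\to\R$ is built from earlier queries. SPSA and HARP have $\psi_k(y)=y$.

Let $Y=\ell(\theta^*,\omega)$ and $H=\nabla^2L(\theta^*)$. Take $a_k=ak^{-\alpha}$ and
$c_k=ck^{-\gamma}$, and put $\tau=\alpha-2\gamma$ and
$\Gamma_s=aH-\frac s2\ind_{\{\alpha=1\}}I$. The main theorem of Zhu
\cite[Theorem 3]{Zhu} states that
\begin{equation}\label{eq:Zhu}
k^{\tau/2}(\hth_k-\theta^*)\Longrightarrow\mathcal N(\mu,B_0),\qquad
\Gamma_\tau B_0+B_0\Gamma_\tau=\frac{a^2\Var Y}{2c^2}\,\Sigma ,
\end{equation}
where $(\Delta,m)$ has the limiting law of $(\Delta_k,m_k)$, $\Sigma=\E[mm^T]$, and
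\begin{equation}\label{eq:mu}
\Gamma_\tau\mu=-\frac{ac^2}{6}\,\ind_{\{\alpha=6\gamma\}}\,
\E\big[\nabla^3L(\theta^*)[\Delta,\Delta,\Delta]\,m\big].
\end{equation}
The largest exponent allowed there is $\tau=2/3$.

\subsection{Prior Work and Our Contribution}

The exponent $2/3$ is minimax optimal \cite{Chen,PT}, and later work has concentrated
on the constant. For a Hessian that is Lipschitz in operator norm, the optimal
objective error after $n$ queries is of order $(d^2/n)^{2/3}$. The upper bound is in
\cite{ACPT} and the lower bound in \cite{Zhang}. For the Frobenius norm, \cite{Yu}
finds the minimax order and \cite{HLY} finds the optimal dependence on the spectrum of
$H$. These upper bounds see the noise through its variance, and the matching lower
bounds use additive Gaussian noise. They leave open what can be done under the noise
law that one actually faces.

We answer this question when $\ell(\cdot,\omega)$ is Lipschitz. This is the condition
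that \cite{Zhu} imposes for CRN, but our queries remain independent.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:CLT} replaces $\Var Y$ in \eqref{eq:Zhu} by a variance within
strata. The new constant is never larger and can be smaller by any factor. No extra
queries are needed. With a small safeguard, the limit law is no worse than
\eqref{eq:Zhu} even if the Lipschitz condition fails (Corollary~\ref{cor:safe}).
\item If $Y$ takes finitely many values, as in every finite-sum problem,
Theorem~\ref{thm:finite} raises the exponent from $\tau=2/3$ to $\tau=1$. The limiting
covariance is half that of the CRN recursion.
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} bound the optimal error from both
sides by one functional of the law of $Y$. It covers discrete, singular and
heavy-tailed laws, and it gives the order in \cite{ACPT,Zhang} when $Y$ is Gaussian.
\end{enumerate}

Several ingredients are borrowed. Transformations of the observations in SA were studied
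in \cite{Abd,Anbar,Fabian73}. Those papers assume additive errors with a fixed density,
and they improve the constant but not the rate. Post-stratification comes from survey
sampling \cite{HS}. Stratification of the \emph{input} $\omega$, which requires control
of it, is used for derivative-free optimization in \cite{ASJ}. Our functional is a
modulus of continuity in the sense of \cite{DL}, and its duality with a convex program
follows the ideas of \cite{DL,JN}. Spherical smoothing and median boosting are from
\cite{NY,FKM}. The mean losses in our lower bound are the radially localized hypercube
of \cite{Zhang}. What we add there is a way to hide them in an arbitrary noise law
while keeping the sample paths Lipschitz.

\subsection{Notation Convention}

\paragraph{Vectors and matrices} We write $\|\cdot\|$ for Euclidean and operator
norms and $g=\nabla L$. The closed ball of radius $r$ about $\theta$ is
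$\Ball(\theta,r)$, and $\Ball_r=\Ball(0,r)$.

\paragraph{Probability} The $\sigma$-field $\F_k$ contains everything that precedes
the draw of $\Delta_k$, including auxiliary queries, and $\E_k=\E[\,\cdot\mid\F_k]$.
The symbol $\E_\omega$ integrates over a fresh $\omega$ only. We decompose
\[
\hat g_k=g(\hth_k)+\beta_k+\xi_k,\qquad \beta_k=\E_k\hat g_k-g(\hth_k).
\]
In almost sure (a.s.) statements, the constants in $O(\cdot)$ may depend on the sample
path.

\paragraph{Noise laws} The law of $\ell(\theta,\omega)$ is $P_\theta$, and
$P=P_{\theta^*}$. The distance $W_\infty$ between two laws on $\R$ is the uniform
distance between their quantile functions.

\section{Motivation and Description of SRP}

\subsection{Motivation Behind SRP}

Suppose that $\ell(\theta,\omega)$ equals $f_1(\theta)$ or $f_2(\theta)$ with equal
probability, where $f_1(\theta^*)=0$ and $f_2(\theta^*)=1$. Half of the time, two
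independent queries hit different components. Their difference is then close to
$\pm1$, so the usual gradient estimate has variance of order $c_k^{-2}$. But near
$\theta^*$ the observed value reveals its component. Subtracting $0$ or $1$ accordingly
changes the mean loss by a constant and leaves a residual of order $c_k$. The variance
becomes bounded, and the gradient is unchanged.

In general, subtracting a step function $\chi(\ell)$ creates bias only when a sample
path crosses a jump of $\chi$. For Lipschitz paths, an empty interval in the past data
certifies that such crossings are rare.

\subsection{Algorithm Description}

The inputs are a resolution $\delta>0$ and the quantities $D_k$, $G$ and $\Theta$ from
\ref{A:pert} and \ref{A:lip} below.

\begin{algo}[SRP]\label{alg:1}
At iteration $k$, let $k'=\lceil k/2\rceil$ and $y_j=\ell(x_j^+,\omega_j^+)$ for
$k'\le j<k$, and compute
\[
w_k=G\max_{k'\le j\le k}\big(\|\hth_j-\hth_{k'}\|+c_jD_j\big).
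\]
\begin{enumerate}
\item If $k=1$, $w_k>1$, or $\Ball(\hth_{k'},w_k/G)\not\subset\Theta$, set $\chi_k=0$.
\item Otherwise the iteration is \emph{active}. Sort the $y_j$, and place a cut midway
between any two consecutive values more than $\max(\delta,4w_k)$ apart. The cuts
divide $\R$ into strata. On each stratum, let $\chi_k$ be the average of the $y_j$ that
it contains.
\item Apply \eqref{eq:SA} with $\psi_k(y)=y-\chi_k(y)$.
\end{enumerate}
\end{algo}

The rule does not touch the perturbation, so it can be combined with the covariance
adaptation of HARP.

\section{Performance Metric}

\subsection{Variance Within Strata}

Let $S$ be the support of $P$. A \emph{gap} is a bounded connected component of
$\R\setminus S$. The gaps longer than $\delta$ divide $S$ into at most countably many
\emph{$\delta$-components}, each of positive mass. For $y\in S$, let
$\bar\chi_\delta(y)$ be the conditional mean of $Y$ on the component of $y$. When
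$\E Y^2<\infty$, define
\begin{equation}\label{eq:sigma}
\sigma_\delta^2=\E\big(Y-\bar\chi_\delta(Y)\big)^2,\qquad
\sigma_0=\lim_{\delta\downarrow0}\sigma_\delta .
\end{equation}
Then $\sigma_0^2\le\sigma_\delta^2\le\Var Y$. The last inequality is strict whenever
some gap is longer than $\delta$.

\subsection{Rate of Convergence}

For a budget $n\ge d^2$, put $\nu=n/d^2$. Given a law $P$ and a width $w>0$, let
$\pi_i=P([(i-4)w,(i+5)w])$ for $i\in\mathbb Z$, so that $9\le\sum_i\pi_i\le10$. Define
\begin{equation}\label{eq:Phi}
\Phi_n(P,w)=\sup\Big\{\sum_iJ_i:\ 0\le J_i\le\pi_i,\quad
\sum_i\frac{(J_i-J_{i-1})^2}{\pi_{i-1}+\pi_i}\le\frac1\nu\Big\},
\end{equation}
where $J$ is finitely supported and $0/0=0$. Think of $J_i$ as probability mass moved
across the point $iw$. The first constraint limits the displacement to $O(w)$. The
second, whose left side we call the \emph{energy}, makes the change hard to detect. The
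mean moves by about $w\sum_iJ_i$.

Let $\lambda,\rho,G>0$ be the strong convexity, Hessian Lipschitz and path Lipschitz
constants. The admissible perturbation radii are
\[
\Rad_n=\{2^{-j}:\ j\ge1,\ \rho\,4^{-j}\ge G\nu^{-1/2}\},\qquad
h_n=\min\Rad_n\asymp n^{-1/4}.
\]
Our benchmark for the root-mean-squared error is
\begin{equation}\label{eq:R}
R_n(P)=\min_{h\in\Rad_n}R_n(P,h),\qquad
R_n(P,h)=\frac{\rho h^2+G\,\Phi_n(P,Gh)}{\lambda}.
\end{equation}
The sequence $J_i=(\pi_i-\eta)_+/\sqrt{20\nu}$ is feasible for every $\eta>0$, so
\begin{equation}\label{eq:floor}
\Phi_n(P,w)\ge2\nu^{-1/2}.
\end{equation}

\section{Convergence Result}

All proofs are in Appendix~\ref{app}.

\subsection{Limit Theory for SRP}

Assumptions \ref{A:loss}--\ref{A:step} are versions of those in \cite{Zhu}, with
bounded perturbations. Assumption~\ref{A:lip} is the additional one.

\begin{assume}[Loss]\label{A:loss}
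$L\in C^3(\R^d)$, $g(\theta^*)=0$ and $H\succ0$.
\end{assume}

\begin{assume}[Perturbation]\label{A:pert}
$\E_k\Delta_k=0$ and $\E_k[m_k\Delta_k^T]=I$. Moreover
$\|\Delta_k\|,\|m_k\|\le D_k$, where $D_k$ is $\F_k$-measurable and
$\sup_kD_k<\infty$ a.s. Almost surely, the conditional law of $(\Delta_k,m_k)$
converges weakly to a nonrandom law, that of $(\Delta,m)$.
\end{assume}

This covers SPSA. It also covers HARP with $\Delta_k=\hat H_k^{-1/2}\zeta_k$,
$m_k=\hat H_k\Delta_k$ and Rademacher $\zeta_k$, under the hypothesis
$\hat H_k\to\Sigma\succ0$ made in \cite{Zhu}.

\begin{assume}[IID]\label{A:noise}
$\omega_k^+$ and $\omega_k^-$ are independent copies of $\omega$, independent of
$(\F_k,\Delta_k)$. For some $p>2$,
$\sup_\theta\E|\ell(\theta,\omega)-L(\theta)|^p<\infty$.
\end{assume}

\begin{assume}[Stability]\label{A:stab}
One of the following holds.
\begin{enumerate}[(a)]
\item Almost surely, the iterates are bounded and visit infinitely often a compact
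subset of the domain of attraction of $\theta^*$ for $\dot x=-g(x)$.
\item $\nabla^2L$ and $\nabla^3L$ are bounded, $L$ has bounded sublevel sets, and
$\theta^*$ is its only stationary point.
\end{enumerate}
\end{assume}

\begin{assume}[Stepsize]\label{A:step}
$a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, with $a,c>0$, $\alpha\le1$ and
$\alpha/6\le\gamma<\alpha-1/2$.
\end{assume}

\begin{assume}[Lipschitz paths]\label{A:lip}
Each $\ell(\cdot,\omega)$ is $G$-Lipschitz on an open set $\Theta\ni\theta^*$.
\end{assume}

\subsubsection{Order of Bias and Variance}

Let $\beta_k^0=\E_k[(L(x_k^+)-L(x_k^-))m_k]/(2c_k)-g(\hth_k)$ be the bias without
stratification. The next lemma does not presuppose that the iterates converge or that
the cuts are correct.

\begin{lem}\label{lem:bv}
Assume \ref{A:loss}--\ref{A:lip} and fix $q\in(2,p)$. Almost surely,
\[
\beta_k^0=O(c_k^2),\qquad \beta_k-\beta_k^0=O(k^{1/q-1}/c_k),\qquad
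\E_k\|\hat g_k\|^q=O\big(c_k^{-q}+\|g(\hth_k)\|^q\big).
\]
\end{lem}

\subsubsection{Almost Sure Convergence}

\begin{thm}\label{thm:as}
Under \ref{A:loss}--\ref{A:lip}, Algorithm~\ref{alg:1} satisfies
$\hth_k\to\theta^*$ a.s.
\end{thm}

\subsubsection{Asymptotic Normality}

\begin{thm}[Smaller covariance]\label{thm:CLT}
Assume \ref{A:loss}--\ref{A:lip} and $\Gamma_\tau\succ0$, and suppose that no gap of
$S$ has length exactly $\delta$. Then Algorithm~\ref{alg:1} satisfies
\[
k^{\tau/2}(\hth_k-\theta^*)\Longrightarrow\mathcal N(\mu,B),\qquad
\Gamma_\tau B+B\Gamma_\tau=\frac{a^2\sigma_\delta^2}{2c^2}\,\Sigma,
\]
with $\mu$ as in \eqref{eq:mu}. Thus $B=(\sigma_\delta^2/\Var Y)B_0$ if $\Var Y>0$.
\end{thm}

For finite $S$ and small $\delta$ this covariance vanishes, and the rate itself
improves.

\begin{thm}[Faster rate]\label{thm:finite}
Assume \ref{A:loss}--\ref{A:lip}, $\gamma>\alpha/4$ and $\Gamma_\alpha\succ0$. Suppose
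that $S$ is finite, that all its gaps are longer than $\delta$, and that
$\ell(\cdot,\omega)$ is a.s.\ differentiable at $\theta^*$ with gradient $\sg(\omega)$.
Then Algorithm~\ref{alg:1} satisfies
\[
k^{\alpha/2}(\hth_k-\theta^*)\Longrightarrow\mathcal N(0,B),\qquad
\Gamma_\alpha B+B\Gamma_\alpha=\frac{a^2}{2}\,
\E\big[\langle\sg(\omega),\Delta\rangle^2mm^T\big],
\]
where $\omega$ is independent of $(\Delta,m)$. For $\alpha=1$ and
$\gamma\in(1/4,1/2)$, the rate is $k^{-1/2}$.
\end{thm}

\paragraph{Discussion on \ref{A:lip}} This assumption can be checked during the run.
Fix a dense sequence $z_1,z_2,\dots$ in $\Theta$. Before iteration $2^n$, query each of
$z_1,\dots,z_n$ exactly $n$ times and form the empirical distribution functions
$\hat F_i$. For $2^n\le k<2^{n+1}$, set $\chi_k=0$ unless
\begin{equation}\label{eq:test}
\hat F_i(y)\le\hat F_j(y+G\|z_i-z_j\|)+n^{-1/4}\qquad
\text{for all }i,j\le n\text{ and }y\in\R .
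\end{equation}
This costs $O(\log^3k)$ queries in $k$ iterations.

\begin{cor}[No loss without \ref{A:lip}]\label{cor:safe}
In Theorem~\ref{thm:CLT}, replace \ref{A:lip} by weak continuity of
$\theta\mapsto P_\theta$. Take any $G>0$ and any open $\Theta\ni\theta^*$, and add the
safeguard \eqref{eq:test}. If $W_\infty(P_\theta,P_{\theta'})\le G\|\theta-\theta'\|$
on $\Theta$, the conclusion of Theorem~\ref{thm:CLT} holds. Otherwise \eqref{eq:Zhu}
holds.
\end{cor}

\subsection{Optimal Rate for a General Noise Law}

Fix $d,\lambda,\rho,G,M$ and $p>1$, with $G\ge6\lambda$. Let $\mathcal C$ be the class
of noisy losses with the following properties.
\begin{itemize}
\item On $\Ball_2$, $L$ is $\lambda$-strongly convex, $\nabla^2L$ is $\rho$-Lipschitz,
and each $\ell(\cdot,\omega)$ is $G$-Lipschitz.
\item $g(\theta^*)=0$ for some $\theta^*\in\Ball_1$, and $\E|Y|^p\le M^p$.
\end{itemize}
The variance may now be infinite. To treat all such laws, we let the data choose both
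the radius and the transformation. Write $\textsc{Run}(\psi,h,\mathcal K,t)$ for the
last of $t$ steps of \eqref{eq:SA}, started in $\mathcal K$ and projected on
$\mathcal K$ after each step. It uses $\psi_k=\psi$, $c_k=h$,
$a_k=2/(\lambda(k+1))$, $\Delta_k$ uniform on the unit sphere, and $m_k=d\Delta_k$. Let
$\epsilon_n=2/\lfloor n/(24\log n)\rfloor$.

\begin{algo}[Adaptive SRP, at most $5n$ queries]\label{alg:2}\leavevmode
\begin{enumerate}
\item \emph{Pilot.} Let $K=\lceil8\log n\rceil$, and let $\psi^0$ clip at
$\pm n^{1/4}$. Perform $\textsc{Run}(\psi^0,n^{-1/8}/\log n,\Ball_1,\lfloor n/K\rfloor)$
independently $K$ times. Let $\tilde\theta$ be the coordinatewise median of the
outputs, projected on $\Ball_1$.
\item \emph{Calibration.} Let $\hat Q$ be the empirical law of $n$ queries at
$\tilde\theta$. For $h\in\Rad_n$, $w=Gh$ and even $N\in[16,n]$, put
\[
\hat\pi_i=2\hat Q([(i-2)w,(i+3)w])+\epsilon_n,\qquad
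\hat t=2\hat Q(|y|\ge(N-2)w)+2\epsilon_n .
\]
For real sequences $u$ with $u_i=0$ when $|i|\ge N$, put
\[
\Lambda(u)=\sum_{i=-N}^{N-1}\hat\pi_i|1-u_{i+1}+u_i|
+\Big(\frac1\nu\sum_{|i|<N}(\hat\pi_{i-1}+\hat\pi_i)u_i^2\Big)^{1/2}.
\]
Choose $(h,N,u)$ to minimize $\rho h^2+G(\hat t+\Lambda(u))$, which is a convex
program in $u$. Let $\psi$ interpolate the values $\psi(iw)=wu_i$ linearly.
\item \emph{Refinement.} Return
$\hth=\textsc{Run}(\psi,h,\Ball_1\cap\Ball(\tilde\theta,h_n),n)$.
\end{enumerate}
\end{algo}

The algorithm uses none of $P$, $p$ and $M$.

\begin{thm}[Adaptive upper bound]\label{thm:upper}
There is a numerical constant $C$, and there are $C'$ and $n_0$ depending only on the
parameters of $\mathcal C$, such that for $n\ge n_0$ and every $\ell\in\mathcal C$,
\[
\big(\E\|\hth-\theta^*\|^2\big)^{1/2}\le C\,R_n(P)+C'\big(n^{-3/4}\log n\big)^{p/(p+1)} .
\]
More generally, $R_n(P)$ can be replaced by $R_n(P',h)$ for any $h\in\Rad_n$ and any
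law $P'$ with $W_\infty(P,P')\le Gh$.
\end{thm}

If $p>2$, as in \cite{Zhu}, the second term is $o(n^{-1/2})$. By \eqref{eq:floor} it is
then negligible for every $P$.

\begin{thm}[Lower bound]\label{thm:lower}
There is a numerical constant $c_0>0$ with the following property. Let $P$ be any law
with $\int|y|^p\,dP<M^p$, and let $n$ be sufficiently large. For every randomized
sequential algorithm that makes at most $5n$ queries anywhere in $\R^d$, there is
$\ell\in\mathcal C$ with $W_\infty(P_{\theta^*},P)\le16Gh_n$ and
\[
\Prob\big(\|\hth-\theta^*\|\ge c_0R_n(P)\big)\ge1/8 .
\]
\end{thm}

This is a local minimax statement over a shrinking neighborhood of $P$. On the same
neighborhood, Theorem~\ref{thm:upper} gives the uniform leading term
$C\min\{R_n(P,h):h\in\Rad_n,\ h\ge16h_n\}$. This minimum differs from $R_n(P)$ only by
omitting the four smallest radii, which changes none of the orders in
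Section~\ref{sec:ex}.

\subsection{Comparison Between SRP and HARP}

In \eqref{eq:Zhu}, HARP acts on the matrix $\Sigma$, while SRP acts on the scalar in
front of it. The two gains therefore multiply.

With CRN and $\psi_k(y)=y$, the leading term of $\hat g_k$ is
$\langle\sg(\omega_k),\Delta_k\rangle m_k$; see \cite{KSN} and the proof of
\cite[Lemma 2]{Zhu}. In Theorem~\ref{thm:finite} the leading term is the same with
$\sg(\omega_k)$ replaced by $\frac12(\sg(\omega_k^+)+\sg(\omega_k^-))$. Independent
queries see two sample gradients where CRN sees one, and this halves the covariance.

\section{Analytical Illustration}\label{sec:ex}

\subsection{A Continuum of Optimal Exponents}

\begin{prop}\label{prop:rates}
The following hold as $n\to\infty$. In (i) and (ii) the constants are numerical.
\begin{enumerate}[(i)]
\item If $\E Y^2<\infty$, then
$\limsup n^{1/3}R_n(P)\le C\lambda^{-1}(\rho d^2\sigma_0^2)^{1/3}$. Suppose also that
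$P$ has a density that is positive and continuous on finitely many open intervals with
disjoint closures, and zero elsewhere. Then
$R_n(P)\asymp\lambda^{-1}(\rho d^2\sigma_0^2/n)^{1/3}$.
\item If $S$ is finite, then $R_n(P)\asymp Gd/(\lambda\sqrt n)$.
\item Let $0<b<2$, and let $Y$ be a uniform variable on $(0,1)$ rounded down to the set
$\{j^{-b}:j\ge1\}$. Then $R_n(P)\asymp n^{-2(b+1)/(3b+6)}$.
\item Let $1<b<2$. If $\Prob(|Y|>t)=O(t^{-b})$, then $R_n(P)=O(n^{-b/(2b+2)})$. This
order is exact if $P$ also has a density bounded below by a positive multiple of
$y^{-b-1}$ for large $y$.
\end{enumerate}
\end{prop}

The exponents in (iii) fill $(1/3,1/2)$, and those in (iv) fill $(1/4,1/3)$. In (iv),
the remainder in Theorem~\ref{thm:upper} is negligible for any $p\in(1,b)$, since its
exponent exceeds $3/8$. The optimal $\tau$ under IID noise therefore takes every value
in $(1/2,1]$.

\subsection{Finite-Sum Problems}

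Let $L=I^{-1}\sum_{i=1}^If_i$ with $C^3$ components, and let each query return the
loss on a hidden random minibatch. Then $S$ is finite, and \ref{A:lip} holds on any
bounded $\Theta\ni\theta^*$ for some $G$. Under \ref{A:loss}--\ref{A:stab},
Theorem~\ref{thm:finite} lowers the asymptotic number of queries for accuracy
$\varepsilon$ from order $\varepsilon^{-3}$ to order $\varepsilon^{-2}$. Ties among the
values $f_i(\theta^*)$ are allowed.

Exact values are not needed for a gain. Add an independent error that is uniform on
$[-e,e]$, and suppose that distinct minibatch losses at $\theta^*$ are more than
$2e+\delta$ apart. Then $\sigma_\delta^2=e^2/3$, so the whole sampling variance
disappears from the limit law.

\section{Concluding Remarks}

For Lipschitz sample paths, the difficulty of optimizing from independent queries is
governed by the geometry of the noise law, through \eqref{eq:R}. The variance gives
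only an upper bound.

The results have limits. If $S$ is an interval, as for Gaussian noise,
Theorem~\ref{thm:CLT} reduces to \eqref{eq:Zhu}, and for the densities in
Proposition~\ref{prop:rates}(i) no algorithm improves the local minimax order. For a
finite sum with many closely spaced values, the $k^{-1/2}$ regime begins late.
Theorems~\ref{thm:upper} and~\ref{thm:lower} involve $H$ only through $\lambda$, and
combining them with the spectral analysis of \cite{HLY} remains open. So does
adaptation to every law with at most two moments.

\begin{thebibliography}{99}\small
\bibitem{Abd} S.~N. Abdelhamid. Transformation of observations in stochastic
approximation. \emph{Ann. Statist.} 1, 1973.
\bibitem{ACPT} A.~Akhavan, E.~Chzhen, M.~Pontil, A.~B. Tsybakov. Gradient-free
optimization of highly smooth functions: improved analysis and a new algorithm.
\emph{J. Mach. Learn. Res.} 25(370), 2024.
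\bibitem{ASJ} G.~Amici, S.~Shashaani, P.~Jain. Stratified adaptive sampling for
derivative-free stochastic trust-region optimization. arXiv:2604.00178, 2026.
\bibitem{Anbar} D.~Anbar. On optimal estimation methods using stochastic approximation
procedures. \emph{Ann. Statist.} 1, 1973.
\bibitem{Chen} H.~Chen. Lower rate of convergence for locating a maximum of a function.
\emph{Ann. Statist.} 16, 1988.
\bibitem{DL} D.~L. Donoho, R.~C. Liu. Geometrizing rates of convergence, II and III.
\emph{Ann. Statist.} 19, 1991.
\bibitem{Fabian68} V.~Fabian. On asymptotic normality in stochastic approximation.
\emph{Ann. Math. Statist.} 39, 1968.
\bibitem{Fabian73} V.~Fabian. Asymptotically efficient stochastic approximation; the RM
case. \emph{Ann. Statist.} 1, 1973.
\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, H.~B. McMahan. Online convex optimization in
the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
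\bibitem{HS} D.~Holt, T.~M.~F. Smith. Post stratification.
\emph{J. Roy. Statist. Soc. A} 142, 1979.
\bibitem{HLY} M.~Hong, J.~D. Lee, Q.~Yu. Hessian-dependent sample complexity in
zeroth-order stochastic optimization: suboptimality of convex-support sampling and
optimal sample complexity. arXiv:2612.07429, 2026.
\bibitem{JN} A.~Juditsky, A.~Nemirovski. Nonparametric estimation by convex
programming. \emph{Ann. Statist.} 37, 2009.
\bibitem{KW} J.~Kiefer, J.~Wolfowitz. Stochastic estimation of the maximum of a
regression function. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{KSN} N.~L. Kleinman, J.~C. Spall, D.~Q. Naiman. Simulation-based optimization
with stochastic approximation using common random numbers.
\emph{Management Sci.} 45, 1999.
\bibitem{KC} H.~J. Kushner, D.~S. Clark. \emph{Stochastic Approximation Methods for
Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{NY} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in
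Optimization}. Wiley, 1983.
\bibitem{PT} B.~T. Polyak, A.~B. Tsybakov. Optimal order of accuracy of search
algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26, 1990.
\bibitem{RS} H.~Robbins, D.~Siegmund. A convergence theorem for non negative almost
supermartingales and some applications. In \emph{Optimizing Methods in Statistics},
1971.
\bibitem{Spall} J.~C. Spall. Multivariate stochastic approximation using a simultaneous
perturbation gradient approximation. \emph{IEEE Trans. Automat. Control} 37, 1992.
\bibitem{Yu} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei, J.~D. Lee. Stochastic zeroth-order
optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity.
\emph{NeurIPS}, 2024.
\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, Z.~Lin.
Sharp minimax rates for highly smooth strongly convex zeroth-order optimization.
arXiv:2610.00276, 2026.
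\bibitem{Zhu} J.~Zhu. Hessian inverse approximation as covariance for random
perturbation in black-box problems. arXiv:2011.13166, 2020.
\end{thebibliography}

\appendix
\section{Supplementary Proofs}\label{app}

We use three classical results.
\begin{description}
\item[(RS)] \cite{RS}. Let $X_k,B_k,C_k$ be nonnegative and adapted, with
$\E_kX_{k+1}\le X_k+B_k-C_k$ and $\sum B_k<\infty$ a.s. Then a.s.\ $X_k$ converges and
$\sum C_k<\infty$. If $\E_kX_{k+1}$ is always finite, the inequality is needed only for
large $k$, because its excess can be added to $B_k$.
\item[(KC)] \cite[Theorem 2.3.1]{KC}. Let $g$ be continuous and let $\theta^*$ be
asymptotically stable for $\dot x=-g(x)$. If \ref{A:stab}(a) holds, $\beta_k\to0$ and
$\sum a_k\xi_k$ converges a.s., then $\hth_k\to\theta^*$ a.s.
\item[(F)] \cite[Theorem 2.2]{Fabian68}. Let $s\ge0$, $\Gamma_s\succ0$ and
\[
U_{k+1}=(I-k^{-\alpha}A_k)U_k+k^{-(\alpha+s)/2}V_k+k^{-\alpha-s/2}T_k,
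\]
with $A_k$, $T_k$ and $V_{k-1}$ measurable for $\F_k$. Suppose that a.s.\
$A_k\to aH$, $T_k\to T$, $\E_kV_k=0$, $\E_kV_kV_k^T\to\Xi$, and
$\E_k\|V_k\|^q=O(1)$ for some $q>2$, where $T$ and $\Xi$ are nonrandom. Then
$k^{s/2}U_k\Rightarrow\mathcal N(\Gamma_s^{-1}T,B)$, where
$\Gamma_sB+B\Gamma_s=\Xi$.
\end{description}
Fabian states (F) with a nonrandom bound on $\E_kV_kV_k^T$ and with the condition
$\E[\|V_k\|^2\ind\{\|V_k\|^2\ge rk^\alpha\}]\to0$ for all $r>0$. Both hold after $V_k$
is multiplied by the indicator of the $\F_k$-event
$\{\|\E_kV_kV_k^T-\Xi\|\le1,\ \E_k\|V_k\|^q\le\log k\}$. This alters finitely many
$V_k$ a.s. The resulting change in $U_k$ eventually solves the homogeneous recursion,
so it is $o(k^{-s/2})$.

\begin{lem}\label{lem:int}
Let $\hat Q$ be the empirical law of $n$ independent draws from $Q$, with $n$ large.
With probability at least $1-2n^{-2}$, every interval $\mathcal I$ satisfies
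\[
Q(\mathcal I)\le2\hat Q(\mathcal I)+\epsilon_n,\qquad
\hat Q(\mathcal I)\le2Q(\mathcal I)+2\epsilon_n .
\]
\end{lem}

\begin{proof}
By the quantile transform we may take $Q$ uniform on $(0,1)$. Split $(0,1)$ into
$N=2/\epsilon_n$ equal cells. Each expected count is at least $24\log n$. By Chernoff's
bounds, all counts lie between half and twice their mean, except with probability
$2Nn^{-3}$. An interval of length $z$ contains at least $zN-2$ cells and is covered by
at most $zN+2$ cells.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:bv}]
Consider an active iteration. Put $L_k=L(\hth_{k'})$ and
$Z(\omega)=\ell(\hth_{k'},\omega)$. Given $\F_{k'}$, the variables
$Z_j=Z(\omega_j^+)$, $k'\le j<k$, are independent with law $Q=P_{\hth_{k'}}$. By
Borel--Cantelli, a.s.\ they satisfy the inequalities of Lemma~\ref{lem:int} for all
large $k$, with $\epsilon=O(\log k/k)$. By \ref{A:lip},
\[
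|y_j-Z_j|\le w_k,\qquad |\ell(x,\omega)-Z(\omega)|\le w_k\quad
\text{for }x\in\Ball(\hth_k,c_kD_k).
\]

Let $\varepsilon_j=y_j-L(x_j^+)$, so that $|y_j-L_k|\le1+|\varepsilon_j|$, and fix
$q'\in(q,p)$. By \ref{A:noise} and Borel--Cantelli,
$M_k:=\max_j|y_j-L_k|=O(k^{1/q'})$. The martingale differences
$|\varepsilon_j|^q-\E_j|\varepsilon_j|^q$ are bounded in $L^{p/q}$, so they obey the
strong law. Hence the average of $|y_j-L_k|^q$ over $k'\le j<k$ is $O(1)$.

Every cut $s$ is more than $2w_k$ from all $y_j$. Thus $[s-w_k,s+w_k]$ contains no
$Z_j$ and has $Q$-mass at most $\epsilon$. The function $\chi_k$ is nondecreasing, and
its jumps sum to at most $2M_k$. For $x,x'\in\Ball(\hth_k,c_kD_k)$, a cut $s$ can
separate $\ell(x,\omega)$ from $\ell(x',\omega)$ only if $|Z-s|\le w_k$. Therefore
\begin{equation}\label{eq:chibias}
\E_\omega|\chi_k(\ell(x,\omega))-\chi_k(\ell(x',\omega))|\le2M_k\epsilon=O(k^{1/q-1}).
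\end{equation}

The set $\{\chi_k-L_k>t\}$ is empty, all of $\R$, or a half-line starting at a cut $s$.
In the last case, $\ell(x,\omega)$ falls in it with probability at most
$Q([s-w_k,\infty))$. Since $Z_j\ge s-w_k$ forces $y_j>s$, this is at most $\epsilon$
plus twice the fraction of the $y_j$ in the half-line. The lower tail is symmetric.
Integrate these bounds against $qt^{q-1}dt$ over $[0,M_k]$, and apply Jensen's
inequality in each stratum. Uniformly in $x$,
\begin{equation}\label{eq:chimom}
\E_\omega|\chi_k(\ell(x,\omega))-L_k|^q
\le\frac{2}{k-k'}\sum_j|y_j-L_k|^q+2\epsilon M_k^q=O(1).
\end{equation}

Under either part of \ref{A:stab}, Taylor's formula gives
$L(x_k^+)-L(x_k^-)=2c_k\langle g(\hth_k),\Delta_k\rangle+O(c_k^3)$, and so
$\beta_k^0=O(c_k^2)$. The numerator of $\hat g_k$ is this difference, plus two noise
terms controlled by \ref{A:noise}, minus the difference of two values of $\chi_k$. The
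last difference vanishes at inactive iterations. The remaining claims follow from
\eqref{eq:chibias} and \eqref{eq:chimom}.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:as}]
Assumption~\ref{A:step} gives $\alpha>3/5$, $\alpha+4\gamma>1$, $\gamma<1/2$ and
$\tau>0$. By Lemma~\ref{lem:bv}, $\beta_k\to0$ and $\sum a_k\|\beta_k\|^2<\infty$.
Also $\sum a_k^2c_k^{-2}<\infty$.

Under \ref{A:stab}(a), $\sum a_k^2\E_k\|\xi_k\|^2<\infty$. Hence $\sum a_k\xi_k$
converges, and (KC) applies.

Under \ref{A:stab}(b), $\theta^*$ is the unique global minimizer, and for large $k$
\[
\E_kL(\hth_{k+1})\le L(\hth_k)-\tfrac14a_k\|g(\hth_k)\|^2+a_k\|\beta_k\|^2
+O(a_k^2c_k^{-2}).
\]
By (RS), $L(\hth_k)$ converges and $\sum a_k\|g(\hth_k)\|^2<\infty$. So the iterates
are bounded, and a subsequence tends to the only stationary point. It follows that
$L(\hth_k)\to L(\theta^*)$, and hence $\hth_k\to\theta^*$.
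\end{proof}

In the next two proofs, $U_k=\hth_k-\theta^*$, $Y_j=\ell(\theta^*,\omega_j^+)$ and
\[
e_k=G\max_{k'\le j\le k}(\|U_j\|+c_jD_j),\qquad
A_k=a\int_0^1\nabla^2L(\theta^*+tU_k)\,dt .
\]
By Theorem~\ref{thm:as}, a.s.\ $e_k\to0$, $w_k\to0$ and $A_k\to aH$. For large $k$ the
iteration is active, $|y_j-Y_j|\le e_k$, and $|\ell(x,\omega)-Y(\omega)|\le e_k$ at
every possible query point $x$.

\begin{proof}[Proof for Theorem~\ref{thm:CLT}]
The $Y_j$ are independent with law $P$. The strong law holds for averages over
$k'\le j<k$, since these are differences of partial sums. In particular, the distance
from a point of $S$ to the sample $\{y_j\}$ tends to zero, uniformly on compact subsets
of $S$.

Fix a $\delta$-component $S'$, a point $y\in S'$ and an integer $A>|y|$. The gaps
inside the convex hull of $S'\cap[-A,A]$ have lengths at most some $\delta'<\delta$.
Every cut is more than $\delta/2$ from the sample. So eventually no cut lies within
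$\delta/4$ of that hull. On the other hand, each gap that borders $S'$ is longer than
$\delta$ and eventually receives a cut.

Thus, for large $k$, the stratum of $y$ contains $[y-\delta/4,y+\delta/4]$. It contains
every $y_j$ with $Y_j\in S'\cap[-A,A]$ and no $y_j$ with $Y_j\notin S'$. Apply the
strong law, and let $A\to\infty$ using $\E[(1+|Y|)\ind\{|Y|>A\}]\to0$. This shows that
the average over the stratum tends to $\bar\chi_\delta(y)$.

Consequently $\psi_k(\ell(x,\omega))\to Y-\bar\chi_\delta(Y)$ for almost every
$\omega$, uniformly over the possible query points. By \ref{A:noise} and
\eqref{eq:chimom}, the $q$th moments are bounded. So the convergence also holds in
$L^2(d\omega)$, uniformly in $x$. Since $\omega_k^+$ and $\omega_k^-$ are independent
and $\E_k\hat g_k\to0$,
\[
c_k^2\,\E_k\xi_k\xi_k^T\to\tfrac12\sigma_\delta^2\Sigma\quad\text{a.s.}
\]

Apply (F) with $s=\tau$, $V_k=-(a/c)c_k\xi_k$ and $T_k=-ak^{\tau/2}\beta_k$.
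Lemma~\ref{lem:bv} gives $\E_k\|V_k\|^q=O(1)$ and
$k^{\tau/2}(\beta_k-\beta_k^0)=O(k^{\alpha/2+1/q-1})\to0$. By Taylor's formula and
\ref{A:pert},
$c_k^{-2}\beta_k^0\to\frac16\E[\nabla^3L(\theta^*)[\Delta,\Delta,\Delta]m]$. Finally
$k^{\tau/2}c_k^2=c^2k^{\alpha/2-3\gamma}$, so $T_k$ tends to the right side of
\eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:finite}]
Eventually there is exactly one stratum for each atom $z\in S$. It contains
$[z-e_k,z+e_k]$, and $|\chi_k(z)-z|\le e_k$. Hence
$\chi_k(\ell(x,\omega))=\chi_k(Y(\omega))$ does not depend on the query point. It
follows that
\[
\beta_k=\beta_k^0=o(k^{-\alpha/2}),\qquad
(\E_k\|\hat g_k\|^q)^{1/q}=O(e_k/c_k).
\]

We first show that $\|U_k\|=o(c_k)$ a.s. Suppose that $\|U_k\|=O(k^{-t})$ a.s.\ for
some $t\in[0,\gamma]$, which is true for $t=0$. Then
$\E_k\|\hat g_k\|^2=O(k^{2\gamma-2t})$. For any $\lambda'<\lambda_{\min}(H)$ and large
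$k$,
\[
\E_k\|U_{k+1}\|^2\le(1-2\lambda'a_k)\|U_k\|^2+O(k^{-2\alpha+2\gamma-2t}).
\]
Here Young's inequality has turned the bias term into
$O(a_k\|\beta_k\|^2)=o(k^{-2\alpha})$. Take $t'<t+(\alpha-\gamma-\frac12)$, so that
$t'<1/2$. Since $\Gamma_\alpha\succ0$, we can choose $\lambda'$ such that
$(1+1/k)^{2t'}(1-2\lambda'a_k)\le1$ for large $k$. Applying (RS) to
$k^{2t'}\|U_k\|^2$ gives $\|U_k\|=O(k^{-t'})$. As $\alpha-\gamma-\frac12>0$, finitely
many repetitions yield an exponent larger than $\gamma$. In particular $e_k=O(c_k)$.

Next we show that $\chi_k(z)-z=o(c_k)$. By dominated convergence, $\E\sg=g(\theta^*)=0$
and
\begin{equation}\label{eq:L2diff}
\E_\omega\big|\ell(\theta^*+v,\omega)-Y-\langle\sg,v\rangle\big|^2=o(\|v\|^2).
\end{equation}
Let $W_j=\ind\{Y_j=z\}(y_j-z)$. Then $\E_jW_j^2=O(c_j^2)$. By \eqref{eq:L2diff},
$\|U_j\|=o(c_j)$ and $\E_j\Delta_j=0$, we also have $\E_jW_j=o(c_j)$. The series
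$\sum_j(W_j-\E_jW_j)/(jc_j)$ converges a.s., so Kronecker's lemma gives
$\sum_{j\le k}W_j=o(kc_k)$. The number of $j\in[k',k)$ with $Y_j=z$ is asymptotic to
$kP(\{z\})/2$. This proves the claim.

Together with \eqref{eq:L2diff}, the two claims give
\[
\E_k\big\|\hat g_k-\tfrac12\langle\sg(\omega_k^+)+\sg(\omega_k^-),\Delta_k\rangle
m_k\big\|^2\to0 .
\]
Hence $\E_k\xi_k\xi_k^T\to\frac12\E[\langle\sg,\Delta\rangle^2mm^T]$, and
$\E_k\|\xi_k\|^q=O(1)$. Apply (F) with $s=\alpha$, $V_k=-a\xi_k$ and
$T_k=-ak^{\alpha/2}\beta_k\to0$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:safe}]
By the Dvoretzky--Kiefer--Wolfowitz inequality, all $\hat F_i$ in test $n$ are
uniformly within $n^{-1/4}/2$ of their targets, except with probability
$2ne^{-\sqrt n/2}$. These probabilities are summable.

If the $W_\infty$ bound holds, all late tests are therefore passed. The law of the run
depends on $\ell$ only through the $P_\theta$. So we may replace $\ell(\theta,\cdot)$
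by the quantile function of $P_\theta$, which satisfies \ref{A:lip}. Finitely many
inactive iterations do not affect the proofs above.

If the bound fails, it fails at some pair $z_i,z_j$, because $W_\infty$ is weakly lower
semicontinuous. Then all late tests fail, and eventually $\chi_k=0$.
Lemma~\ref{lem:bv} and Theorem~\ref{thm:as} need no Lipschitz condition in this case.
Weak continuity and \ref{A:noise} give $\Var\ell(x,\omega)\to\Var Y$ as
$x\to\theta^*$. The last paragraph of the proof for Theorem~\ref{thm:CLT} then yields
\eqref{eq:Zhu}.
\end{proof}

\begin{lem}\label{lem:run}
Let $\ell\in\mathcal C$, let $\psi$ be bounded, and let $\mathcal K\ni\theta^*$ be
closed and convex with $\mathcal K+\Ball_h\subset\Ball_2$. Suppose that on
$\mathcal K+\Ball_h$ the function $L-\E\psi(\ell(\cdot,\omega))$ is $b$-Lipschitz and
$\E\psi(\ell(\cdot,\omega))^2\le v$. Then $\textsc{Run}(\psi,h,\mathcal K,t)$ has
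mean-squared error at most
\[
\lambda^{-2}\big[(\rho h^2+b)^2+4d^2v/(h^2t)\big].
\]
\end{lem}

\begin{proof}
By the divergence theorem, $\E_k\hat g_k$ is the average of
$\nabla\E\psi(\ell(\cdot,\omega))$ over $\Ball(\hth_k,h)$. The average of $g$ over this
ball is within $\rho h^2/2$ of $g(\hth_k)$. So $\|\beta_k\|\le\bar b:=\rho h^2+b$.
Also $\E_k\|\hat g_k\|^2\le V:=d^2v/h^2$. By strong convexity and Young's inequality,
$E_k:=\E\|\hth_k-\theta^*\|^2$ satisfies
$E_{k+1}\le(1-\lambda a_k)E_k+a_k\bar b^2/\lambda+a_k^2V$. Thus
\[
k(k+1)E_{k+1}\le(k-1)kE_k+(2k\bar b^2+4V)/\lambda^2 .
\]
Sum over $k\le t$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:upper}]
All $O(\cdot)$ and $o(\cdot)$ terms in this proof are uniform over $\mathcal C$.

\emph{Step 1: the pilot.} On $\Ball_2$ we have $|\ell(\theta,\omega)-Y|\le3G$. So
Lemma~\ref{lem:run} applies to $\psi^0$ with
$b=G\,\Prob(|Y|\ge n^{1/4}-3G)=O(n^{-p/4})$ and $v=O(n^{(2-p)_+/4})$. Since $p>1$, each
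run has mean-squared error $o(n^{-1/2})$. For large $n$, it is within $h_n/\sqrt d$ of
$\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half
of the runs are this close, except with probability $e^{-K/8}\le1/n$. In that case
$\|\tilde\theta-\theta^*\|\le h_n$.

From now on assume this event, and assume the inequalities of Lemma~\ref{lem:int} for
$Q=P_{\tilde\theta}$. The complement contributes at most $12/n$ to the mean-squared
error, which is absorbed by \eqref{eq:floor}.

\emph{Step 2: the criterion bounds the error.} Let $\hat r$ be the minimum found in the
calibration, and let $Z=\ell(\tilde\theta,\omega)$. On $\Ball(\tilde\theta,2h)$, the
path $\ell(\cdot,\omega)$ stays in $[Z-2w,Z+2w]$. This interval meets the cell
$[iw,(i+1)w]$ with probability at most $\hat\pi_i$. It leaves $[-Nw,Nw]$ with
probability at most $\hat t$. The function $y-\psi(y)$ has slope $1-u_{i+1}+u_i$ on the
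cell and slope $1$ outside $[-Nw,Nw]$. So Lemma~\ref{lem:run} applies with
\[
b=G\Big(\hat t+\sum_{i=-N}^{N-1}\hat\pi_i|1-u_{i+1}+u_i|\Big),\qquad
v=w^2\sum_{|i|<N}(\hat\pi_{i-1}+\hat\pi_i)u_i^2 .
\]
The conditional mean-squared error of $\hth$ is at most $5\hat r^2/\lambda^2$.

\emph{Step 3: the criterion is small.} Fix $h$ and $P'$ as in the statement, and an
even $N\in[16,n]$. Let $w=Gh$, let $\pi_i$ be the weights of $P'$, and let
$t=P'(|y|\ge(N/2-4)w)$. Since $W_\infty(Q,P')\le2w$,
\begin{equation}\label{eq:pihat}
\hat\pi_i\le4\pi_i+5\epsilon_n,\qquad \hat t\le4t+10\epsilon_n .
\end{equation}
Write $\hat\pi_i|z|=\max_{|J_i|\le\hat\pi_i}J_iz$ and sum by parts:
\begin{equation}\label{eq:parts}
\sum_iJ_i(1-u_{i+1}+u_i)=\sum_iJ_i+\sum_iu_i(J_i-J_{i-1}).
\end{equation}
The set of $J$ is compact and convex, so the minimax theorem and Cauchy--Schwarz give
\[
\min_u\Lambda(u)=\max\Big\{\sum_{i=-N}^{N-1}J_i:\ |J_i|\le\hat\pi_i,\quad
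\sum_{|i|<N}\frac{(J_i-J_{i-1})^2}{\hat\pi_{i-1}+\hat\pi_i}\le\frac1\nu\Big\}.
\]

We turn a maximizer $J$ into a feasible point of \eqref{eq:Phi}. By \eqref{eq:pihat},
the $\hat\pi_i$ sum to at most $40t+5N\epsilon_n$ over the two index ranges
$[-N,-N/2)$ and $[N/2,N)$. These ranges therefore contain indices $i_-$ and $i_+$ with
$\hat\pi_{i_\pm}\le\eta:=80t/N+10\epsilon_n$. Put $J'_i=(J_i-\eta)_+$ for
$i_-\le i\le i_+$, and $J_i'=0$ otherwise.

Since $J'_{i_\pm}=0$, the nonzero increments of $J'$ have $|i|<N$, and they are no
larger in absolute value than those of $J$. If $J_i'>0$, then \eqref{eq:pihat} gives
$J'_i\le4\pi_i$ and $5\epsilon_n<4\pi_i$. So wherever $J'_i\ne J'_{i-1}$, we have
$\hat\pi_{i-1}+\hat\pi_i\le12(\pi_{i-1}+\pi_i)$. Hence $J'/4$ is feasible, and
\[
\min_u\Lambda(u)\le\sum_iJ_i'+2N\eta+40t+5N\epsilon_n
\le4\Phi_n(P',w)+200t+25N\epsilon_n .
\]

Choose $N\asymp(n^{1+p/4}/\log n)^{1/(p+1)}$. The law $P'$ has $L^p$ norm at most
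$M+G$, and $w\ge Gh_n$. So Markov's inequality gives $t=O((Nn^{-1/4})^{-p})$. Both $t$
and $N\epsilon_n$ are then $O((n^{-3/4}\log n)^{p/(p+1)})$. Thus $\hat r$ is at most
$4\lambda R_n(P',h)$ plus a term of this order, and Step~2 finishes the proof.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Here $C$ denotes numerical constants, and $\kappa>0$ is a small numerical constant. Let
$r=\lambda R_n(P)$. Proposition~\ref{prop:rates}(iv), proved independently below, gives
$r=o(n^{-1/4})$.

\emph{Step 1: flows at all small scales.} We have $\rho h_n^2<4G\nu^{-1/2}$, so
\eqref{eq:floor} gives $r\ge\frac32\rho h_n^2$. Let $\bar h$ be the largest
$h\in\Rad_n$ with $\rho h^2\le2r/3$. Then $\bar h\to0$, and $r\le6\rho\bar h^2$ for
large $n$.

For each $h\in\Rad_n$ with $h\le\bar h$, the definition of $r$ gives
$\Phi_n(P,w)\ge r/(3G)$, where $w=Gh$. Choose a feasible $J$ with
$\|J\|_1\ge r/(4G)$. Let $j^h$ interpolate the values $j^h(iw)=J_i/(w\|J\|_1)$
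linearly. It has compact support and integral one.

Let $F$ be the distribution function of $P$. The convolution of $P$ with the uniform
law on $[-s,s]$ has distribution function and density
\[
F_s(y)=\frac1{2s}\int_{y-s}^{y+s}F,\qquad f_s(y)=\frac{P([y-s,y+s])}{2s}.
\]
Differentiation shows that $|\partial_sF_s|\le f_s$ when $y\pm s$ are not atoms. If
$s\ge6w$ and $y\in[(i-1)w,iw]$, then $f_s(y)\ge\max(\pi_{i-1},\pi_i)/(2s)$. For
$6w\le s\le24w$, the constraints in \eqref{eq:Phi} therefore give
\begin{equation}\label{eq:j}
0\le j^h\le\frac{CG}{r}f_s,\qquad |\partial_yj^h|\le\frac{CG}{rs}f_s,\qquad
\int\frac{(\partial_yj^h)^2}{f_s}\,dy\le\frac{CG^2}{r^2s^2\nu}.
\end{equation}

For $s\in[s_0,s_1]:=[12Gh_n,12G\bar h]$, define $j_s$ by setting $j_{12Gh}=j^h$ and
interpolating linearly in $s$. Both radii used at a given $s$ satisfy
$6w\le s\le24w$. So $j_s$ has integral one and satisfies \eqref{eq:j}, by convexity.
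It also satisfies $|\partial_sj_s|\le CGf_s/(rs)$.

\emph{Step 2: the instances.} Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on
$(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $s(\theta)$ be the projection of
$G\|\theta\|/16$ on $[s_0,s_1]$. For $v\in\{\pm d^{-1/2}\}^d$, define
\[
\phi_v(\theta)=\kappa r\langle v,\theta\rangle\,\varphi(\|\theta\|^2/\bar h^2),\qquad
F_{v,\theta}=F_{s(\theta)}-\phi_v(\theta)\,j_{s(\theta)} .
\]
Differentiating along lines gives $\|\nabla^i\phi_v\|\le C\kappa r\bar h^{1-i}$ for
$i=1,2,3$. On $\Ball_{\bar h}$ we have $s(\theta)\ge G\|\theta\|/16$, so
$|\phi_v|\le16\kappa rs/G$ everywhere. By \eqref{eq:j}, for small $\kappa$,
\[
\tfrac12f_s\le\partial_yF_{v,\theta}\le\tfrac32f_s,\qquad
\|\nabla_\theta F_{v,\theta}\|\le\Big(\frac1{16}+C\kappa\Big)Gf_s
\le\frac G4\,\partial_yF_{v,\theta}.
\]
In particular $F_{v,\theta}$ is a distribution function. Its mean is
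$\int y\,dP+\phi_v(\theta)$.

Along a unit-speed segment $\theta(t)$, the function $F_{v,\theta(t)}(y)$ is Lipschitz
in $(t,y)$. For all but finitely many $t$, the inequality
$|\partial_tF|\le\frac G4\partial_yF$ holds outside a countable set of $y$. So
$F_{v,\theta(t)}(y+Gt/4)$ is nondecreasing in $t$ for almost every $y$, and for every
$y$ by continuity. The same holds with the segment reversed. It follows that each
quantile $F_{v,\theta}^{-1}(\omega)$ is $G/4$-Lipschitz in $\theta$.

With $\omega$ uniform on $(0,1)$, set
\[
\ell_v(\theta,\omega)=\lambda\|\theta\|^2+F_{v,\theta}^{-1}(\omega),\qquad
L_v(\theta)=\int y\,dP+\lambda\|\theta\|^2+\phi_v(\theta).
\]
The paths are $G$-Lipschitz on $\Ball_2$, because $4\lambda+G/4\le G$. Since
$r\le6\rho\bar h^2$, we have $\|\nabla^3L_v\|\le\rho$ for small $\kappa$, and
$\nabla^2L_v\succeq\lambda I$ for large $n$. The point
$\theta_v=-\kappa rv/(2\lambda)$ has norm $o(h_n)$. It lies where the cutoff equals
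one, so it is the minimizer. The law of $\ell_v(\theta_v,\omega)$ is within
$s_0+G\|\theta_v\|\le16Gh_n$ of $P$ in $W_\infty$. Hence $\ell_v\in\mathcal C$ for
large $n$.

\emph{Step 3: information.} Let $v^i$ be $v$ with its $i$th sign reversed. Bounding
Kullback--Leibler divergence by $\chi^2$ divergence and using \eqref{eq:j}, we get for
$\theta\in\Ball_{\bar h}$
\[
\sum_{i=1}^d\mathrm{KL}(F_{v,\theta}\,\|\,F_{v^i,\theta})
\le2\sum_i(\phi_v-\phi_{v^i})^2\int\frac{(\partial_yj_s)^2}{f_s}
\le\frac{8\kappa^2r^2\|\theta\|^2}{d}\cdot\frac{CG^2}{r^2s^2\nu}
\le\frac{C\kappa^2d}{n}.
\]
Outside $\Ball_{\bar h}$ the sum is zero. Let $\Prob_v$ be the law of the whole run
under $\ell_v$. By the chain rule,
$d^{-1}\sum_i\mathrm{KL}(\Prob_v\|\Prob_{v^i})\le C\kappa^2\le1/2$. By Pinsker's
inequality, the average total variation distance between $\Prob_v$ and $\Prob_{v^i}$ is
at most $1/2$.

Draw $v$ uniformly. The two-point testing bound, applied to each coordinate, shows that
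the expected fraction of coordinates in which $\hth$ and $\theta_v$ differ in sign is
at least $1/4$. So for some $v$, this fraction is at least $1/8$ with probability at
least $1/8$. On that event,
$\|\hth-\theta_v\|\ge\|\theta_v\|/\sqrt8=\kappa R_n(P)/(2\sqrt8)$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:rates}]
Identity \eqref{eq:parts} holds for every finitely supported $J$ and every real
sequence $u$. With Cauchy--Schwarz it gives
\begin{equation}\label{eq:weak}
\Phi_n(P,w)\le\sum_i\pi_i|1-u_{i+1}+u_i|
+\Big(\frac1\nu\sum_i(\pi_{i-1}+\pi_i)u_i^2\Big)^{1/2}.
\end{equation}
Conversely, suppose that $\pi_i\ge\pi$ at $N$ consecutive indices. A tent-shaped $J$ of
height $A\le\pi$ on these indices has sum of order $NA$ and energy $O(A^2/(N\pi))$.
Hence
\begin{equation}\label{eq:tent}
\Phi_n(P,w)\gtrsim\min\big(N\pi,\ N^{3/2}\pi^{1/2}\nu^{-1/2}\big).
\end{equation}

(i) and (ii). If $\pi_{i-1}+\pi_i>0$, some points of $S$ lie within $5w$ of $iw$, and
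they all belong to one $10w$-component. Let $u_i=i-\bar\chi_{10w}/w$, using the mean of
that component. Then $u_{i+1}-u_i=1$ whenever $\pi_i>0$, and \eqref{eq:weak} gives
\begin{equation}\label{eq:sig}
\Phi_n(P,w)\le\sqrt{20/\nu}\;(\sigma_{10w}/w+5).
\end{equation}
For finite $S$, take $h=h_n$ and use \eqref{eq:floor}. This proves (ii). For the upper
bound in (i), take $h$ within a factor two of $tn^{-1/6}$, let $n\to\infty$, and
optimize over $t>0$.

For the lower bound in (i), let $\bar\chi$ be the conditional mean on each of the
intervals, and put $\Psi(y)=\E[(\bar\chi(Y)-Y)\ind\{Y\le y\}]$. This function is
continuous and nonnegative, and $\int\Psi=\sigma_0^2$. For $\eta>0$, the density is
bounded away from zero near the compact set $\{\Psi\ge\eta\}$. Take
\[
J_i=\frac{(\Psi(iw)-\eta)_+}{\sigma_0\sqrt\nu}.
\]
Cauchy--Schwarz on each cell bounds the energy by $1/\nu$. At the minimizing radius,
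$w\to0$ and $w\gtrsim n^{-1/4}$. Since $J_i=O(n^{-1/2})$, and $\pi_i\gtrsim w$ where
$J_i>0$, the sequence $J$ is feasible for large $n$. For small $\eta$ its sum is
eventually at least $\sigma_0/(2w\sqrt\nu)$. Thus
$\lambda R_n(P)\ge\min_{h>0}\{\rho h^2+\sigma_0/(2h\sqrt\nu)\}$, as required.

(iii). The spacing of the atoms near $y$ is of order $y^{1+1/b}$. Put
$y_w=w^{b/(b+1)}$. Each atom above a large multiple of $y_w$ is a $10w$-component by
itself, so $\sigma_{10w}^2=O(y_w^3)$. Below a small multiple of $y_w$ the spacing is at
most $w$, so $\pi_i\ge w$ at $N\asymp y_w/w$ consecutive indices. By \eqref{eq:sig} and
\eqref{eq:tent}, $\Phi_n(P,w)\asymp y_w^{3/2}w^{-1}n^{-1/2}$ for small
$w\gtrsim n^{-1/4}$. Balancing this against $w^2$ gives the stated order.

(iv). Let $T=n^{1/(2b+2)}$, and let $u_i$ be $i$ clipped at $\pm\lceil T/w\rceil$.
Then \eqref{eq:weak} gives $\Phi_n(P,w)=O(T^{-b}+T^{1-b/2}w^{-1}n^{-1/2})$. Taking
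$w\asymp T^{-b/2}$ yields $R_n(P)=O(T^{-b})$. In particular, $w=O(T^{-b/2})$ at the
minimizing radius. Under the density condition, $\pi_i\gtrsim wT^{-b-1}$ at the
$N\asymp T/w$ indices with $iw\in[T,2T]$. So \eqref{eq:tent} gives
$\Phi_n(P,w)\gtrsim T^{-b}$.
\end{proof}

\end{document}
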